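# Herding without Crowds: the Worst-Case Error of Crowd-Anticrowd Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd-Anticrowd theory equates the squared volatility of the Minority Game with a sum over anti-correlated pairs in a reduced strategy space, provided that all $2^m$ histories are visited regularly. We construct reduced strategy spaces in which this sum is too small by a factor of order $\min(N,2^m)$, the largest order possible, although every history is visited equally often. The example is the basic game with real histories, two randomly allocated strategies for each of $N$ agents, and zero initial scores. It requires large $m$, and $N$ at least a constant times $m$. From a positive fraction of initial histories, with probability at least $1/8-o(1)$, the outcomes lock onto a de Bruijn sequence and the attendance stays of order $N$. The lock lasts for a time exponential in $N$ if ties are broken by coins, and for ever if they are broken by a fixed preference. We also prove that, for large $m$ and $N\ge m^2$, such herding with evenly visited histories is excluded with high probability in the full strategy space and in the usual linear reduced spaces.

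## 1 Introduction

In the Minority Game (MG) of Challet and Zhang [1], $N$ agents use the last $m$ outcomes to try to join the smaller of two groups. The fluctuations of the attendance depend strongly on the number of histories $P=2^m$ [2]. Their variance is roughly $N^2/P$ in the crowded phase $P\ll N$, and close to the coin-toss value $N$ in the dilute phase $P\gg N$. Crowd-Anticrowd theory [3] explains this curve within a Reduced Strategy Space (RSS) [4], where any two strategies are uncorrelated or opposite. Agents using the same strategy form a crowd, and those using its opposite partly cancel them.

Hart and Johnson [5] gave the formal derivation. Their central formula (Equation 7 for a given allocation, Equation 13 for the ensemble) is presented as exact once the histories are visited with similar frequency. The derivation uses only pairwise correlations between strategies, so it applies equally to every RSS. It also factorizes a time-average, treating the current history as independent of the current crowd sizes. We ask how much this step can cost.

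The role of the history has been examined repeatedly. Cavagna [6] observed that random histories reproduce the volatility. Challet and Marsili [7] argued that real histories act only through their unequal frequencies, and Coolen [8] developed a generating functional theory for them. Cycles in history space were described in Ref. [9], and the game containing every possible agent was solved in Ref. [10]. The closest work is that of Ho, Man, Chow and Chau [11]. They found numerically that real histories raise the volatility deep in the crowded phase, and traced this to smaller differences between strategy scores. We know of no earlier result that fixes the order of the worst-case discrepancy.

Here we show that a suitable RSS gives a variance of order $N^2$ in both phases, with exactly uniform history frequencies. This holds for two strategies per agent, large $m$ and $N$ at least a constant times $m$, in a positive fraction of runs and over exponentially long times. The crowds are no larger than usual, and at high $m$ there are none at all. The Cauchy-Schwarz inequality is therefore, up to a constant, the best general upper bound on the volatility in terms of the Crowd-Anticrowd sum.

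Section 2 describes the game. Section 3 gives the construction, first with biased initial scores and then with zero scores. Section 4 treats limiting cases and shows that the usual strategy spaces behave differently. Section 5 concludes.

## 2 Description of the game

There are $N$ agents, with $N$ odd. A strategy is a map $a$ from histories $\mu\in\mathbb F_2^m$ to actions $\pm1$, which stand for the bits 1 and 0. Each agent draws two strategies independently and uniformly from a strategy space, and plays the one with the higher score. Ties are broken by a fair coin unless stated otherwise.

The attendance $A(t)$ is the sum of the actions, and the outcome is $b(t)=-\operatorname{sgn}A(t)$. The score of each strategy changes by its *gain* $b(t)a(\mu(t))$. The outcome is then appended to the history and the oldest bit is dropped. We call the initial history the *seed*.

### 2.1 Strategy spaces and the Crowd-Anticrowd sum

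The Full Strategy Space (FSS) contains all $2^P$ strategies. An RSS consists of $P$ opposite pairs $R,\overline R$, such that members of different pairs agree on exactly half of the histories. Equivalently, it consists of the rows of a Hadamard matrix and their negatives. We call an RSS *linear* if it equals $\{\pm a_0(\mu)(-1)^{r\cdot\mu}:r\in\mathbb F_2^m\}$ for some strategy $a_0$. The construction of Ref. [4] is linear, and the $2^P/(2P)$ linear spaces partition the FSS.

Let $n_R(t)$ be the number of agents playing $R$. For a run of $T$ steps put

$$
\sigma^2=\frac1T\sum_{t=1}^TA(t)^2,\qquad
\sigma_{CA}^2=\frac1T\sum_{t=1}^T\sum_{R=1}^P\big[n_R(t)-n_{\overline R}(t)\big]^2. \tag{1}
$$

The formula of Ref. [5] is $\sigma^2=\sigma_{CA}^2$. If a fresh uniform history is drawn at each step, orthogonality gives $E\sigma^2=E\sigma_{CA}^2$ exactly.

Two bounds hold whatever the dynamics. At most $\min(N,P)$ pairs are in use at once, so Cauchy-Schwarz gives

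$$
\sigma^2\le\min(N,P)\,\sigma_{CA}^2. \tag{2}
$$

Next, the number $h_R$ of the $2N$ draws that fall on the pair $R,\overline R$ is binomial. Hence

$$
\sigma_{CA}^2\le\sum_Rh_R^2,\qquad
E\sum_Rh_R^2\le2N+\frac{4N^2}{P}\le\frac{6N^2}{\min(N,P)}. \tag{3}
$$

### 2.2 History space: a de Bruijn cycle

We use a standard cycle through all the histories [12]. Let $M$ be the matrix of a linear shift register with a primitive feedback polynomial. It has order $P-1$, and every polynomial in $M$ is zero or invertible. With $\mathbf e=0\cdots01$, put

$$
\mu_0=0\cdots0,\qquad \mu_x=M^{x-1}\mathbf e\quad(1\le x\le P-1).
$$

Each history then has a unique *position* $x$ modulo $P$. One outcome, which we call $b_x$, leads from $\mu_x$ to $\mu_{x+1}$. We call the other outcome a *slip*.

Every history has two predecessors and two successors, so slipping permutes the histories. Except at $0\cdots0$ and $10\cdots0$, a slip takes $\mu$ to $M\mu+\mathbf e$.

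### 2.3 Prescribed outcomes

Fix the seed, the initial scores and a sequence of outcomes, called the *script*. Let the scores and history follow the script regardless of what the agents do. Write $v_i(t)$ for the gain of the strategy that agent $i$ then plays at step $t$.

**Lemma 1.** *Let $S$ be the score before step $t$ of a uniformly random strategy, and $y$ its gain at that step. Let $(S',y')$ be an independent copy. Then $v_1(t),\dots,v_N(t)$ are independent signs with mean*

$$
f=E[\operatorname{sgn}(S-S')\,y],\qquad \operatorname{sgn}0=0. \tag{4}
$$

*If $\sum_iv_i(t)<0$ for all $t\le T$, the true game follows the script up to time $T$, with $|A(t)|=-\sum_iv_i(t)$. The same holds if each agent breaks ties in favour of its first strategy.*

*Proof.* We have $v_i=\frac12(y+y')+\frac12\zeta(y-y')$, where $\zeta=\operatorname{sgn}(S-S')$ except at ties. The space is closed under negation, so $Ey=0$. Exchanging the two strategies shows that ties contribute nothing to the mean, and gives Equation 4. A negative total gain means that the scripted outcome is the minority choice, so the two games agree by induction. ∎

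We shall use Hoeffding's inequality [13]. An average of $N$ independent variables in $[-1,1]$ exceeds its mean by $\Delta$ with probability at most $e^{-N\Delta^2/2}$, and likewise for falling below it.

## 3 Construction of the herding state

### 3.1 Qualitative explanation

An agent who follows the leading strategy loses systematically if its two scores keep separating and returning to a tie. This is the familiar worst case for follow-the-leader learning [14]. If a finite fraction of all strategies behave in this way together, their holders herd even when no two of them share a strategy. The herd makes its own choice lose, and this is the outcome that restores the ties.

Orthogonality forces other strategies to have the opposite tendency. We keep their scores far apart, so that their holders barely react. We also use two families of strategies, out of step by two timesteps, so that there is a herd at every step.

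Let $L\ge4$ be a power of two and $n=P/(2L)$. For $0\le\rho,i<L$ put $W_\rho(i)=(-1)^{\rho\cdot i}$, using the dot product of binary digits. For each $c\in\{0,1\}$ and each $\rho$, take any Hadamard matrix $X^{c\rho}$ of order $n$. Given $c$, write each position as

$$
x-2c\equiv hP/2+jL+i\pmod P,\qquad h\in\{0,1\},\quad 0\le j<n,\quad 0\le i<L.
$$

Strategies carry labels $(\eta,c,\rho,r)$, where $\eta=\pm1$ and $r$ is a row of $X^{c\rho}$. They are defined by

$$
a(\mu_x)=b_xy_x,\qquad y_x=\eta\,(-1)^{ch}\,W_\rho(i)\,X_r^{c\rho}(j). \tag{5}
$$

The gain at position $x$ is thus $y_x$ if the game follows the cycle, and $-y_x$ if it slips.

These $2P$ strategies form an RSS. A shift by $P/2$ multiplies $y_x$ by $(-1)^c$, so strategies with different $c$ are orthogonal. For equal $c$, the inner product is

$$
\pm2\sum_iW_\rho(i)W_{\rho'}(i)\sum_jX_r^{c\rho}(j)X_{r'}^{c\rho'}(j),
$$

which vanishes unless $\rho=\rho'$ and $r=r'$. The ingredients here are Sylvester doubling and the generalized Kronecker product (see Ref. [15]).

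For $\rho\ne0$ the entries of $W_\rho$ sum to zero. Hence

$$
\Phi_x=\eta\,(-1)^{ch}X_r^{c\rho}(j)\sum_{i'<i}W_\rho(i')
$$

satisfies

$$
\Phi_{x+1}=\Phi_x+y_x,\qquad|\Phi_x|\le L/2. \tag{6}
$$

Call $\rho$ *fast* if it is not a multiple of 4. On each aligned group of four values of $i$, a fast strategy follows one line of this table, up to an overall sign:

| $\rho\bmod4$ | gains $y_x$ | values $\Phi_x$ |
|---|---|---|
| 1 | $+,-,+,-$ | $0,1,0,1$ |
| 2 | $+,+,-,-$ | $0,1,2,1$ |
| 3 | $+,-,-,+$ | $0,1,0,-1$ |

**Lemma 2.** *Draw two fast strategies independently, each with $(c,\rho\bmod4)$ uniform over its six values and with $\eta$ an independent fair sign. Then*

$$
E[\operatorname{sgn}(\Phi_x-\Phi'_x)\,y_x]=-\kappa_x,\qquad
\kappa_x=\begin{cases}1/3,&x\text{ odd},\\ 11/72,&x\text{ even}.\end{cases} \tag{7}
$$

*Proof.* For odd $x$, the two families are at $i\equiv1$ and $i\equiv3$ modulo 4. Now $\Phi'_x$ is a fair sign, so the expectation is $\frac12E[\Phi_xy_x]$. By the table this equals $\frac12(-1-3)/6=-1/3$.

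For even $x$, the value $\Phi_x$ is $2$ or $-2$ with probability $1/12$ each, and zero otherwise. Zero contributes nothing, by symmetry. In the other cases $y_x=-\Phi_x/2$, and the contribution is $-\frac16\cdot\frac{11}{12}$. ∎

### 3.2 Proof of concept

If the initial scores may be chosen, there is an explicit example at modest memory.

**Theorem 1.** *For every odd $m\ge7$ there is an RSS with the following property. For every seed there are initial scores such that, with probability at least $1-Te^{-N/2^{15}}$, the game follows the de Bruijn cycle for $T$ steps, with $|A|\ge N/128$ at every step and $|A|\ge N/10$ at every second step.*

*Proof.* Take $L=4$, so that $n$ is a power of 4 and $n\ge16$. Start from the $4\times4$ Hadamard matrix with $-1$ on the diagonal and $+1$ elsewhere, and let each $X^{c\rho}$ be its Kronecker power of order $n$. All row and column sums equal $\sqrt n$.

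If the seed has position $x_0$, give the strategies with $\rho\ne0$ the score $\Phi_{x_0}$. Give those with $\rho=0$ the score $\eta(P+3)$. Let the script follow the cycle. The first group then has $S=\Phi_x$, so $|S|\le2$. In the second group $\eta S$ changes by $8\sqrt n$ or by 0 over each lap, so $\eta S\ge3$ at all times.

We split Equation 4 into four cases.

- If $\rho\ne0$ and $\rho'\ne0$, the contribution is $-\frac9{16}\kappa_x$. This is $-24/128$ for odd $x$ and $-11/128$ for even $x$.
- If $\rho\ne0$ and $\rho'=0$, then $\operatorname{sgn}(S-S')=-\eta'$, and the contribution is zero.
- The case $\rho=\rho'=0$, $\eta=\eta'$ has probability $1/32$. Exchanging the strategies bounds its conditional mean by $\Pr(y\ne y')\le1/2$. It contributes at most $2/128$.
- The remaining cases with $\rho=0$ have probability $7/32$. Here $\operatorname{sgn}(S-S')=\eta$, and the column sums bound the conditional mean by $n^{-1/2}\le1/4$. They contribute at most $7/128$.

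Thus $f\le-15/128$ at odd positions and $f\le-2/128$ at even ones. Apply Lemma 1 and Hoeffding's inequality with $\Delta=1/128$. ∎

### 3.3 Quantitative theory for zero initial scores

Ref. [5] excludes biased initial scores. We now make the game produce the required separation of scores by itself. Put

$$
\lambda_x=\tfrac9{64}\kappa_x=\begin{cases}24/512,&x\text{ odd},\\ 11/512,&x\text{ even}.\end{cases}
$$

**Theorem 2.** *Let $0<\varepsilon\le1/100$. There are $m_0$, $\ell$ and $\delta>0$, depending only on $\varepsilon$, with the following property. For every $m\ge m_0$ and every $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta^2\ge100\varepsilon$, there are an RSS and a set of $\delta P$ seeds such that the following hold for all odd $N$, starting from any of these seeds with all scores zero.*

*(a) For every $T$, with probability at least $\frac18-2Te^{-\varepsilon^2N/32}$, the game follows the de Bruijn cycle at all steps $\ell<t\le T$, and*

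$$
\Big|\frac{|A(t)|}{N}-\theta^2\lambda_x\Big|\le\varepsilon \tag{8}
$$

*at these steps, where $x$ is the current position.*

*(b) If each agent breaks ties in favour of its first strategy, the same holds for all $t>\ell$ with probability at least $\frac18-4Pe^{-\varepsilon^2N/32}$.*

*Proof.* Let $L$ be the least power of two with $L\ge64/\varepsilon$. Put $J=L^4$ and $\ell=2J-1$. The script consists of $\ell$ slips, through positions $x_1,\dots,x_{2J}$, and then follows the cycle from $x_{2J}$.

**Step 1: the seeds.** Call two positions *close* if their distance modulo $P/2$ is less than $L$. Positions that are not close have different indices $j$, for both values of $c$. We need $n2^{-2J-1}$ seeds for which $x_{2J}$ is odd, and such that no two positions on their paths of slips are close.

First consider a single path avoiding $0\cdots0$ and $10\cdots0$. If $\mu'$ comes $k$ slips after $\mu$, where $1\le k<2J$, then

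$$
\mu'=M^k\mu+(M-I)^{-1}(M^k-I)\mathbf e.
$$

For large $m$ the last term is nonzero. If the two positions are close, then also $\mu'=M^q\mu$ for one of fewer than $10L$ exponents $q$. Since $M^q-M^k$ is zero or invertible, each pair $(k,q)$ allows at most one $\mu$.

Every history lies on at most $2J$ paths. Hence only $O(J^2L)$ paths contain a close pair or one of the two special histories. Exactly $P/2$ seeds have $x_{2J}$ odd, so at least $P/4$ suitable seeds remain when $m$ is large.

Each position is close to fewer than $4L$ positions. Each path therefore conflicts with fewer than $16J^2L$ paths, itself included. A greedy choice gives at least $P/(64J^2L)\ge n2^{-2J-1}$ compatible seeds. We keep $n2^{-2J-1}$ of them, so $\delta=2^{-2J-2}/L$.

**Step 2: the matrices $X^{c\rho}$.** Write $n=2^d$, index the rows by $r\in\mathbb F_2^d$, and put $\chi_u(r)=(-1)^{u\cdot r}$. Let $u_0,\dots,u_{2J}$ be the first $2J+1$ unit vectors. Give each chosen seed its own vector $z$ in the span of the other unit vectors. For that seed define

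$$
\gamma=\chi_{u_0}(r),\qquad\xi_k=\eta\,\chi_{z+u_k}(r)\quad(1\le k\le2J).
$$

These are linearly independent characters of $(\eta,r)$, and hence independent fair signs.

Call $\rho$ *active* if it is fast and $\rho<\theta L$. Let $w_k=-y_{x_k}$ be the gain at step $k\le\ell$. For active $\rho$, also put $w_{2J}=-\Phi_{x_{2J}}$. This is a sign, because $x_{2J}$ is odd. We pair the indices as follows:

$$
\begin{aligned}
c=0:&\quad(1,2),(3,4),\dots,(2J-1,2J),\\
c=1:&\quad(2,3),(4,5),\dots,(2J-2,2J-1),(1,2J).
\end{aligned}
$$

For active $\rho$ we require

$$
w_k=\xi_k,\qquad w_{k'}=-\gamma\xi_k\qquad\text{for each pair }(k,k'). \tag{9}
$$

For inactive $\rho$ we require the same $w_1,w_2,w_3$, and $w_k=\xi_k$ for $4\le k\le\ell$. In that case all $\ell$ gains are independent fair signs.

These requirements can be met for all the seeds at once. For fixed $(c,\rho)$, each $w_k$ is $\pm\eta$ times a column of $X^{c\rho}$. By Step 1 these columns are all different, and the characters prescribed for them are also all different. We put the prescribed signed characters in these columns and the unused characters in the others. The result is a Hadamard matrix.

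From now on fix one seed, and put $p=3\theta/8$. This is the fraction of strategies that are active and have $\gamma=1$.

**Step 3: the slips.** For every $(c,\rho)$, the gains $w_1,w_2,w_3$ are independent fair signs. An agent's choice depends only on earlier gains and on its coins. Hence the $3N$ variables $v_i(1),v_i(2),v_i(3)$ are independent fair signs. Since $N$ is odd, the first three slips occur with probability exactly $1/8$.

Now let $4\le k\le\ell$. The active strategies of exactly one family complete a pair at step $k$. For all other strategies $w_k=\xi_k$ is independent of the current score, so they contribute nothing to Equation 4.

In the family that completes a pair, $S=S^0+\xi_{k-1}$ and $w_k=-\gamma\xi_{k-1}$, where $\xi_{k-1}$ is independent of $(S^0,\gamma)$. All scores have the same parity. Averaging over $\xi_{k-1}$ therefore gives

$$
E[\operatorname{sgn}(S-S')\,\xi_{k-1}\mid\gamma]=\Pr(S=S'\mid\gamma)=:Q_\gamma.
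$$

Here $S$ is drawn from the active strategies of this family, and $S'$ from the whole space. Each value of $\gamma$ accounts for a fraction $p/2$ of the space, so $f=-\frac p2(Q_+-Q_-)$.

The score $S$ contains $\nu\in\{1,2\}$ unpaired signs and $q\ge1$ completed pairs. Its characteristic function is $\cos^\nu\alpha$ for $\gamma=1$, and $\cos^\nu\alpha\,\cos^q2\alpha$ for $\gamma=-1$.

In the same way, the characteristic function $\varphi$ of $S'$ is a mixture of functions of the form $\frac12\cos^{\nu'}\alpha\,(1+\cos^{q'}2\alpha)$, with $q'=0$ for inactive strategies. These are all nonnegative for $|\alpha|\le\pi/2$. Keeping only the present family gives

$$
\varphi(\alpha)\ge\tfrac p2\cos^\nu\alpha\,(1+\cos^q2\alpha).
$$

Since $S-S'$ is even, Fourier inversion yields

$$
\begin{aligned}
-f&=\frac p{2\pi}\int_{-\pi/2}^{\pi/2}\cos^\nu\alpha\,(1-\cos^q2\alpha)\,\varphi(\alpha)\,d\alpha\\
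&\ge\frac{p^2}{4\pi}\int_{-\pi/2}^{\pi/2}\cos^4\alpha\,\sin^22\alpha\,d\alpha
=\frac{5p^2}{128}>\frac\varepsilon2.
\end{aligned} \tag{10}
$$

**Step 4: the cycle.** Let $\psi=\sum_kw_k$, where the sum runs to $2J$ for active strategies and to $\ell$ for inactive ones. By Equation 6, the score at position $x$ on any lap is $\psi+\Phi_x$ for active strategies. It is $\psi+\Phi_x-\Phi_{x_{2J}}$ for inactive strategies with $\rho\ne0$. There are thus three kinds of strategy.

- *Bound* strategies are active and have $\gamma=1$. By Equation 9 they have $\psi=0$ and $S=\Phi_x$.
- *Spread* strategies are all the others with $\rho\ne0$. They have $|S-\psi|\le L$.
- *Exceptional* strategies have $\rho=0$. They form a fraction $1/L$ of the space.

Among spread strategies with given $(c,\rho)$, the variable $\psi$ is either a sum of $\ell$ independent signs or twice a sum of $J$ such signs. It therefore takes no value with probability above $J^{-1/2}=L^{-2}$.

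We now evaluate Equation 4. Pairs of bound strategies contribute $-p^2\kappa_x=-\theta^2\lambda_x$, by Lemma 2.

Suppose the first strategy is bound and the second is spread. Then $|S|\le2$ and $S'$ is symmetric. The conditional mean is at most $\Pr(|S'|\le2)\le(2L+5)L^{-2}\le4/L$ in absolute value.

Suppose next that the first strategy is spread, and fix its $(c,\rho)$. Let $g(s)=E\operatorname{sgn}(s-S')$, which is nondecreasing from $-1$ to $1$. Extend $\gamma,\xi_1,\dots,\xi_{2J}$ to a basis of the characters of $(\eta,r)$, and use this basis as coordinates. Up to sign, $y_x$ is a product of coordinates. It is odd in $\eta$, so it contains a coordinate other than $\gamma$.

Flipping that coordinate reverses $y_x$, preserves $\gamma$, and changes $\psi$ by at most 4. The old score $S$ and the new score $\widetilde S$ both lie within $2L$ of $\psi$. Hence

$$
\begin{aligned}
|E[g(S)y_x]|&=\tfrac12\big|E[(g(S)-g(\widetilde S))\,y_x]\big|\\
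&\le\frac1{2L^2}\sum_{s\in\mathbb Z}\big[g(s+2L)-g(s-2L)\big]=\frac4L.
\end{aligned}
$$

The cases not yet covered involve an exceptional strategy and have probability at most $2/L$. At every step on the cycle we therefore have

$$
|f+\theta^2\lambda_x|\le6/L. \tag{11}
$$

**Step 5: fluctuations.** At any one step, $N^{-1}\sum_iv_i$ is within $\varepsilon/4$ of $f$, except with probability $2e^{-\varepsilon^2N/32}$. Also $\theta^2\lambda_x>2\varepsilon$. Equations 10 and 11, a union bound and Lemma 1 now give (a).

For (b), set to zero the gains on the cycle of agents who hold an exceptional strategy. This changes the mean by at most $2/L$, and the modified gains have period $P$ in time. Apply Hoeffding's inequality to the slips after the third, to these $P$ positions, and to the number of affected agents. Outside an event of probability $4Pe^{-\varepsilon^2N/32}$, the affected fraction is at most $2/L+\varepsilon/4$, and the total error on the cycle is always at most $10/L+\varepsilon/2<\varepsilon$. ∎

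## 4 Limiting cases and other strategy spaces

### 4.1 Low $m$ and high $m$

**Corollary 1.** *There are constants $c_1,c_2>0$ such that, for every large $m$, one RSS has both of the following properties whenever $N$ is odd, the initial scores are zero and $P\le T\le e^{c_1N}$.*

*(i) From a fixed positive fraction of seeds, with probability at least $1/10$, the game follows the de Bruijn cycle after a bounded transient, and*

$$
\sigma^2\ge c_2\min(N,P)\,\sigma_{CA}^2.
$$

*(ii) Averaged over allocations, coins and a uniformly random seed,*

$$
E\sigma^2\ge c_2\min(N,P)\,E\sigma_{CA}^2.
$$

*By Equation 2, the factor $\min(N,P)$ is optimal in both statements.*

*Proof.* Take $\theta=1$, $\varepsilon=1/100$ and $c_1=\varepsilon^2/64$. The event of Theorem 2(a) has probability at least $1/8-2/P$, and on it $\sigma^2\ge10^{-4}N^2$ for large $m$. By Equation 3 and Markov's inequality, $\sigma_{CA}^2\le600N^2/\min(N,P)$ with probability at least $0.99$. This proves (i). For a random seed we have $E\sigma^2\ge10^{-5}\delta N^2$, and Equation 3 gives (ii). ∎

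Subtracting the mean attendance does not change the order of the volatility, since $A$ is positive at exactly half of the steps in each lap.

For $P\le N$ the formula misses a factor of order $2^m$. For $P\ge N$ it misses a factor of order $N$. The regime $m\ll N\ll\sqrt P$ is the most extreme. Except with probability $2N^2/P$, no two strategies in the game are equal or opposite, so $\sigma_{CA}^2=N$ exactly. The locked runs nevertheless have $\sigma^2$ of order $N^2$. The same agents, given random histories, would have the coin-toss variance.

### 4.2 Two games with the same correlations

One might hope to repair the formula by using more information about the histories. Even the whole outcome sequence is not enough.

Apply Theorem 2 with the values $1$ and $\theta$, using $\varepsilon=\theta^2/100$ for both. The seeds, the script and the gains $w_1,w_2,w_3$ are the same in the two constructions. Matching the labels $(\eta,c,\rho,r)$ preserves every Hamming distance.

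Give the two games the same allocation of labels and the same coins. With probability at least $\frac18-4Te^{-\varepsilon^2N/32}$, they produce identical outcomes for $T$ steps. Yet by Equation 8, their attendances differ by a factor of at least $1/(3\theta^2)$ at every step after the transient. Hence the allocation, the Hamming distances and the outcomes together do not determine the volatility within any constant factor.

### 4.3 Reduced vs. full strategy space

Our spaces satisfy the definition of an RSS, but they are specially chosen. The next result shows that some such choice is necessary.

**Theorem 3.** *Draw the strategies from the FSS or from a fixed linear RSS, and let $N\ge m^2$. With probability tending to one as $m\to\infty$, the allocation has the following property. Every run from zero scores in which no history occupies more than a fraction $P^{-3/4}$ of the steps satisfies*

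$$
\sigma^2\le9N^2m^{-1/4}.
$$

*This holds for all seeds, all lengths $T$ and all ways of breaking ties.*

*Proof.* For agent $i$, let $D_i$ be half the difference of its two scores and $\omega_i$ the mean of its two gains. The integer $D_i$ changes by at most one in each step. Considering $D_i=0$ and $D_i\ne0$ separately gives

$$
v_i(t)\ge\omega_i(t)+|D_i(t+1)|-|D_i(t)|-2\cdot\mathbf 1[D_i(t)=0].
$$

This is the usual bound for follow-the-leader in terms of changes of leader [14]. Summing it, and using $D_i(1)=0$, we obtain

$$
\sum_t|A(t)|\le\sum_t\sum_i\big(2\cdot\mathbf 1[D_i(t)=0]-\omega_i(t)\big). \tag{12}
$$

Let $K=\lfloor m/4\rfloor$. Call a history *ordinary* if every sequence of $K$ consecutive histories starting from it is linearly independent over $\mathbb F_2$. The bits of any other history obey a linear recurrence of some order $k<K$. Such a history is determined by $k$ coefficients and $k$ initial bits. Hence fewer than $4^K\le\sqrt P$ histories are not ordinary.

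Fix an ordinary history and the next $K$ outcomes. In either kind of space, the $K$ gains of a random strategy are independent fair signs. Let $\Lambda_i$ be the largest number of steps in this window at which $D_i$ takes any one value. It does not depend on the scores at the start of the window.

The walk $D_i$ is back at its starting value after $k$ steps with probability $\binom{2k}{k}4^{-k}\le(\pi k)^{-1/2}$. Counting pairs of steps with equal values gives

$$
E\Lambda_i^2\le K+2K\sum_{k=1}^{K-1}(\pi k)^{-1/2}\le4K^{3/2}.
$$

Put $Z_i=2\Lambda_i+|\sum_t\omega_i(t)|$, with the sum taken over the window. These variables are independent, lie in $[0,3K]$, and have mean at most $5K^{3/4}$. Hoeffding's inequality gives

$$
\Pr\Big(\sum_iZ_i>6NK^{3/4}\Big)\le\exp\Big(-\frac{2N}{9\sqrt K}\Big).
$$

There are at most $2^{m+K}$ windows and $N\ge m^2$. With probability tending to one, every such window therefore contributes at most $6NK^{3/4}$ to the right side of Equation 12.

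Now cut up any run from its beginning. Take a window of $K$ steps when the current history is ordinary, and a single step otherwise. There are at most $TP^{-1/4}$ single steps, and fewer than $K$ steps are left over at the end. Each of these steps contributes at most $3N$. The hypothesis also forces $T\ge P^{3/4}$. Thus

$$
\frac1T\sum_t|A(t)|\le N\big(6K^{-1/4}+3P^{-1/4}+3KP^{-3/4}\big)\le9Nm^{-1/4}
$$

for large $m$. Finally, $A^2\le N|A|$. ∎

## 5 Conclusion

Pairwise uncorrelated strategies and evenly visited histories do not imply the Crowd-Anticrowd formula. Under these assumptions, the true variance can exceed the Crowd-Anticrowd sum by a factor of order $\min(N,2^m)$, and by no more. The herd consists of agents whose different strategies agree at the moment when they are selected. An exact theory for real histories must therefore use properties of the strategy space beyond its Hamming distances.

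The result has limits. In Theorem 2 the threshold $m_0$ is extremely large and the fraction $\delta$ is extremely small. Only the biased example of Theorem 1 is within reach of simulation. We have not described the runs that leave the script, nor the limit $T\to\infty$ when ties are broken by coins.

Nothing here contradicts the numerical agreement reported in Ref. [5] for the usual spaces. For those spaces Theorem 3 excludes the worst case, and it remains open whether its bound can be lowered to the Crowd-Anticrowd order $N+N^2/P$ when histories are evenly visited.
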